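# How Small Can an Interval Cube Be? Sharp Bounds for Quantized Inference on Correlated Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

AQUA approximates a posterior by evaluating its density on an axis-parallel uniform grid, the Interval Cube. We determine how large the best such cube must be. Fix the number of variables $N\ge2$ and a sufficiently small Kolmogorov–Smirnov error, and let the correlation matrix have least eigenvalue at least $\delta^2$. For log-concave posteriors, the worst-case number of cells is $\Theta(\delta^{-(N-1)})$. For Gaussian posteriors it is $\Theta(\delta^{-\alpha_N})$, where $\alpha_N=N-\min_{k\in\mathbb N}\max(k,N/k)=N-\sqrt N+O(1)$. We also consider a standard normal prior with $n$ noisy observations of each of $r$ linear forms, leaving $k=N-r\ge1$ directions unidentified. For almost all coefficients, the best cube has $n^{(k-1)(r-1)/(2k)+o(1)}$ cells. For coefficients in general position, its size stays bounded exactly when their cross-ratios are rational.

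## 1 Introduction

Quantized inference replaces the integrals of a probabilistic program by sums over a grid. In AQUA, due to Huang, Dutta and Misailovic [1], each sampled variable receives a range that is split into equal intervals. The grid is parallel to the axes, so statements become tensor operations and marginals become sums along axes.

Several posteriors studied in [1] are far from parallel to the axes. Its opening example observes only `a+b`, and so concentrates near a thin ridge. The accuracy guarantee of [1] multiplies a Lipschitz constant by the cell diameter. On a Gaussian ridge of width $\delta$, it is informative only when every step is $O(\delta)$, which takes at least order $\delta^{-N}$ cells.

However, the user can choose the ranges and the numbers of splits, and a well-chosen coarse grid can have its nodes on the ridge. *How small can an accurate Interval Cube be when its ranges and splits are chosen in the best possible way?*

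**Optimal Cubes.** For fixed $N\ge2$ and a fixed, sufficiently small error, we show that the worst-case number of cells is $\Theta(\delta^{-e})$, with $e$ given in Table 1. "Equal splits" means that all variables have the same number of intervals, as in the experiments of [1].

**Table 1:** The exponent $e$ of the optimal cube size

| Posteriors | Splits | $e$ | $N=2$ | $3$ | $4$ | $5$ | $9$ | $16$ |
|---|---|---|---|---|---|---|---|---|
| Gaussian | free | $N-\min_k\max(k,N/k)$ | 0 | 1 | 2 | 5/2 | 6 | 12 |
| Gaussian | equal | $N-N/\lceil N/2\rceil$ | 0 | 3/2 | 2 | 10/3 | 36/5 | 14 |
| log-concave | free or equal | $N-1$ | 1 | 2 | 3 | 4 | 8 | 15 |

The upper bounds control the joint distribution function, and the cubes are built from the posterior mean and covariance. The lower bounds assume only that the one-dimensional marginals are accurate. They apply to every cube, and hence to every adaptive rule for selecting one.

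**Example.** Consider the following program, with a constant $t\notin\{0,1\}$.

```
a, b, c, d ~ Normal(0,1)
for (i in 1:n)
  Y[i] ~ Normal(a + b + c, 1)
  Z[i] ~ Normal(a + t*b + d, 1)
return a, b, c, d
```

Making every step smaller than the ridge width takes order $n^2$ cells. At a fixed small error, the best cube has $O(1)$ cells if $t=2$ and $\Theta(n^{1/4})$ cells if $t=\sqrt2$ (Section 6).

**Contributions.**

- **Accuracy Criterion:** We characterize the step vectors that permit small error on a Gaussian posterior, uniformly in its covariance (Section 3).
- **Step Selection:** We give three rules for choosing the steps, which together attain Table 1 (Section 4).
- **Matching Lower Bounds:** We show that no exponent in Table 1 can be improved (Section 5).
- **Large Data Sets:** We find the optimal growth exponent for almost every non-identifiable linear Gaussian model of the form above (Section 6).

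## 2 Preliminaries

Constants $c,C>0$ may change from line to line and depend only on $N$ unless stated otherwise.

**Quantized Inference.** A *cube* has offsets $l_i$, steps $h_i>0$ and split counts $M_i$, for $1\le i\le N$. It has $\prod_iM_i$ cells. Its *nodes* are the points $(l_i+m_ih_i)_i$ with integers $0\le m_i<M_i$.

Let $Y$ be a node drawn with probability proportional to the posterior density $p$. AQUA outputs the law of $Y$ plus an independent uniform point of $\prod_i[0,h_i)$ [1, Definitions 6, 7 and 9].

The *marginal error* is the largest Kolmogorov–Smirnov distance between an output marginal and the true one. The *joint error* is the supremum distance between the joint cumulative distribution functions (CDFs), and is at least the marginal error. Both errors are 1 if $p$ vanishes at every node.

The $i$-th output CDF is piecewise linear, with breakpoints $h_i$ apart. This gives the following observation.

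**(O)** Suppose that the $i$-th output CDFs of a sequence of cubes converge uniformly to a CDF that is strictly convex or strictly concave on some interval. Then $h_i\to0$, so $Y_i$ converges in law to the same limit.

**Standard Facts.** Let $\Lambda$ be a full-rank lattice in a Euclidean space of dimension $d\le N$, with successive minima $\lambda_1\le\dots\le\lambda_d$ and dual $\Lambda^*$.

- **(F1)** The covering radius of $\Lambda$ lies between $\lambda_d/2$ and $d\lambda_d/2$.
- **(F2)** $\lambda_d(\Lambda)\lambda_1(\Lambda^*)\le d$ [2].
- **(F3)** If $Z\in\Lambda$ has weights proportional to $e^{-\|z\|^2/2}$, then $\mathbb E e^{\langle w,Z\rangle}\le e^{\|w\|^2/2}$ for all $w$. This follows by completing the square and applying Poisson summation [2].
- **(F4)** A log-concave density on this space that is isotropic (mean zero, identity covariance) is at most $Ce^{-c\|x\|}$ [3].
- **(F5)** For $\alpha\in\mathbb R^m$ and $Q>1$, some integer $1\le q\le Q$ satisfies $\operatorname{dist}_\infty(q\alpha,\mathbb Z^m)\le Q^{-1/m}$ (Dirichlet).

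## 3 Inference with Aligned Cubes

### 3.1 Notation and Basic Definitions

**Definition 1 (Width)** Let $p$ have nonsingular covariance $\Sigma$. Its *width* is the square root of the least eigenvalue of its correlation matrix. We call $p$ *standardized* if every variable has mean 0 and variance 1.

Translating and rescaling the variables maps cubes to cubes and preserves errors and width. We may therefore standardize when convenient.

We write $|x|$ for the Euclidean norm. The inner product $\langle x,y\rangle=x^\top\Sigma^{-1}y$ has norm $\|x\|$, and $\operatorname{dist}$ refers to this norm. Put
$$a_i=\Sigma e_i/\sqrt{\Sigma_{ii}},\qquad \Gamma_h=h_1\mathbb Z\times\dots\times h_N\mathbb Z .$$
Then $\|a_i\|=1$. If $p$ is standardized and has width at least $\delta$, then
$$x_i=\langle a_i,x\rangle,\qquad |x|_\infty\le\|x\|\le|x|/\delta. \tag{1}$$

**Definition 2 (Aligned and Fine Steps)** Let $0<\eta\le1/2$. The step vector $h$ is *$\eta$-aligned* if some subspace $U$, spanned by vectors $v\in\Gamma_h$ with $\|v\|\le\eta$, satisfies $\operatorname{dist}(a_i,U)\le\eta$ for all $i$. It is *$\eta$-fine* if one can take $U=\mathbb R^N$.

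If $h$ is $\eta$-aligned, some spanning vector is not orthogonal to $a_i$, so $h_i\le\eta\sqrt{\Sigma_{ii}}$. Also, (F1) gives
$$\operatorname{dist}(x,\Gamma_h)\le\operatorname{dist}(x,U)+N\eta/2. \tag{2}$$

**Example 1** Take two standardized variables whose correlation tends to 1. The steps $h=(\eta/2,\eta/2)$ are eventually $\eta$-aligned, with $U$ the diagonal. They are not $\eta$-fine.

### 3.2 Formal Guarantee of Accuracy

**Lemma 1 (Integration Error)** Let $g$ be an isotropic log-concave density in dimension $d\le N$. Let $S$ be a coset of a lattice with $\lambda_d\le\eta\le c$. The probability measure on $S$ with weights proportional to $g$ differs from $g$ by at most $C\eta$ on every convex set.

*Proof of Lemma 1* Let $v$ be the covolume. By (F1), the Voronoi cells have radius at most $d\eta/2$. For a bounded convex set $K$, the difference $|v\cdot\#(S\cap K)-\operatorname{vol}K|$ is therefore at most the volume of the $d\eta/2$-neighborhood of $\partial K$. This is at most $C\eta(1+s)^{d-1}$ if $K$ lies in a ball of radius $s$.

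For any convex $K$, apply this bound to $K\cap\{g>t\}$. By (F4), that set is empty for $t\ge C$ and otherwise lies in a ball of radius $C\log(C/t)$. Integrating over $t$ gives
$$\Big|v\sum_{x\in S\cap K}g(x)-\int_Kg\Big|\le C\eta .$$
The same estimate for the whole space controls the normalization. □

**Lemma 2 (Alignment Suffices)** Let $p$ be standardized, let $\eta\le c$, and put $\rho=C\log(1/\eta)$ with $C$ large enough. Suppose either that $p$ is log-concave and $h$ is $\eta$-fine, or that $p$ is Gaussian and $h$ is $\eta$-aligned. Then, for any split counts $M_i\ge3\rho/h_i$, some cube with steps $h$ has joint error at most $C\eta\rho$.

*Proof of Lemma 2* Let $X\sim p$, and let $Z\in\Gamma_h$ have weights proportional to $p$. The CDF of $X$ is $C$-Lipschitz, by (F4) applied to its marginals. We claim that the CDFs of $Z$ and $X$ differ by at most $C\eta\rho$, and that $\Pr(|Z|_\infty>\rho)\le C\eta$. In the fine case this follows from Lemma 1 and (F4).

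In the Gaussian case, write $Z=Z'+Z''$ and $X=X'+X''$, with components in $U$ and in its orthogonal complement for $\langle\cdot,\cdot\rangle$. Given $Z''$, the vector $Z'$ has standard Gaussian weights on a coset of $\Gamma_h\cap U$ in $U$. By Lemma 1, the CDFs of $Z'$ and $X'$ differ by at most $C\eta$.

The functional $z\mapsto z''_i$ has norm $\operatorname{dist}(a_i,U)\le\eta$. By (F3) and the Gaussian tail bound, outside an event of probability $C\eta$ we have
$$|Z|_\infty\le\rho,\qquad |Z''|_\infty\le\eta\rho,\qquad|X''|_\infty\le\eta\rho .$$
The claim now follows from the Lipschitz bound.

Choose offsets so that every point of $\Gamma_h\cap[-\rho,\rho]^N$ is a node. Conditioning $Z$ to be a node changes probabilities by at most $C\eta$. The uniform offset within a cell moves each coordinate by at most $h_i\le\eta$. □

The converse is harder. A cube may miss the ridge entirely, and normalization then gives large probability to nodes of tiny density. We show that this cannot make a non-aligned cube accurate.

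**Lemma 3 (Alignment Is Necessary)** For each $\eta\in(0,1/2]$ there is $\varepsilon(N,\eta)>0$ with the following property. If a cube has marginal error at most $\varepsilon(N,\eta)$ for a Gaussian posterior, then $h$ is $\eta$-aligned and $M_ih_i\ge\sqrt{\Sigma_{ii}}$ for all $i$.

*Proof of Lemma 3* Standardize. An interval of length 1 has normal probability less than $1/2$, which gives $M_ih_i\ge1$.

Suppose there is a sequence of Gaussians and cubes, none of them $\eta$-aligned, whose marginal errors tend to 0. We suppress the sequence index. By (O), each $Y_i$ converges to $\mathcal N(0,1)$. Hence, for each fixed $\rho$, all points of $l+\Gamma_h$ in $[-\rho,\rho]^N$ are eventually nodes. Let $\mu$ be the law of $Y$. If $x$ and $x-v$ are nodes, then
$$\mu(x-v)=\mu(x)\,e^{\langle x,v\rangle-\|v\|^2/2}. \tag{3}$$

*Step 1: for each $r>0$, some set of $\|\cdot\|$-diameter less than $r$ eventually has mass at least $c(N,r)>0$.*

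Fix $\rho$ so that $S=(l+\Gamma_h)\cap[-\rho,\rho]^N$ eventually has mass at least $1/2$. Let $x^*$ minimize $\|x\|$ on $S$, and put
$$g(x)=\tfrac12(\|x\|^2-\|x^*\|^2),\qquad b=\#\{v\in\Gamma_h:\|v\|\le1\}.$$
For each $v$ counted by $b$, both points $x^*\pm v$ are nodes, by (1). By (3), their average mass is at least $e^{-1/2}\mu(x^*)$. Thus $\mu(x^*)\le2/b$.

If $x,y\in S$ are congruent modulo $2\Gamma_h$, their midpoint lies in $S$, so
$$0\le g\Big(\frac{x+y}2\Big)=\frac{g(x)+g(y)}2-\frac{\|x-y\|^2}8 .$$
Therefore $S\cap\{g\le t\}$ is covered by $2^N$ balls of radius $\sqrt{8t}$. A set of diameter 1 contains at most $b$ nodes, so $S\cap\{g\le t\}$ has at most $Ct^{N/2}b$ points for $t\ge1$. For a large integer $t=t(N)$, we get
$$\mu(S\cap\{g>t\})\le\sum_{j\ge t}C(j+1)^{N/2}e^{-j}\le1/4 .$$
So $2^N$ balls of bounded radius carry mass at least $1/4$. Subdividing them proves Step 1.

*Step 2: passage to a limit.*

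Identify each space $(\mathbb R^N,\langle\cdot,\cdot\rangle)$ isometrically with one fixed Euclidean space. Along a subsequence, exactly $d$ successive minima of $\Gamma_h$ tend to 0, and the others are at least some $r>0$. Let $U$ be the span of independent vectors attaining the first $d$ minima. We may assume $U\to U_\infty$ and $a_i\to a_i^\infty$.

Split $Y=Y'+Y''$ along $U$ and $U^\perp$, and put $T=(\langle a_i,Y''\rangle)_i$. Then
$$Y_i=\langle a_i,Y'\rangle+T_i. \tag{4}$$
For fixed $\rho$ and $v\in\Gamma_h$ with $\|v\|\le2$, equation (3) eventually gives
$$\mathbb E\big[\mathbf 1_{\{\max_i|Y_i|\le\rho\}}e^{\pm\langle Y,v\rangle}\big]\le e^2 .$$
By (F1), $\Gamma_h\cap U$ contains vectors within $o(1)$ of an orthonormal basis of $U$. Hence $Y'$ is tight, and by (4) so is $T$. Pass to a limit in law $(Y'_\infty,T_\infty)$.

Nodes at distance less than $r$ differ by a vector of $U$. By Step 1, $T$ has an atom of mass at least $c(N,r)$. By tightness these atoms stay in a bounded set, so $T_\infty$ has an atom.

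*Step 3: identification of the limit.*

Let $\varphi$ be continuous with compact support, and take a bounded sequence $v\in\Gamma_h\cap U$. By (4), all points that contribute to the following expectations have bounded coordinates. They and their translates by $\pm v$ are eventually nodes, so (3) gives
$$\mathbb E\,\varphi(Y'+v,T)=\mathbb E\big[\varphi(Y',T)e^{\langle Y',v\rangle-\|v\|^2/2}\big].$$
This identity passes to the limit for every $v\in U_\infty$. It says that the law of $(Y'_\infty,T_\infty)$, multiplied by $e^{\|y'\|^2/2}$, is invariant under translations of $y'$ by $U_\infty$. By uniqueness of Haar measure, $Y'_\infty$ is standard Gaussian on $U_\infty$ and independent of $T_\infty$.

Let $s_i$ be the length of the projection of $a_i^\infty$ onto $U_\infty$. By (4), $\mathcal N(0,1)$ is the convolution of $\mathcal N(0,s_i^2)$ with the law of $T_{\infty,i}$. Characteristic functions give $T_{\infty,i}\sim\mathcal N(0,1-s_i^2)$. This law has an atom, so $s_i=1$.

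Thus $\operatorname{dist}(a_i,U)\to0$ for every $i$, and $h$ is eventually $\eta$-aligned. This is a contradiction. □

## 4 Optimizing the Steps

Let $p$ be standardized with width at least $\delta$, and let $0<\eta\le1/4$. Let $k\ge1$ be the number of eigenvalues of $\Sigma$ that exceed $\eta^2$. It plays the role of the dimension of the ridge. The first two rules below are efficient for large $k$, and the third for small $k$.

**Lemma 4 (Step Selection)** There are step vectors of each of the following kinds:

- (a) $\eta$-fine, with $\prod_ih_i^{-1}\le C\eta^{-2N}\delta^{-(N-k)}$;
- (b) $\eta$-fine, with $\max_ih_i^{-1}\le C\eta^{-2}\delta^{-(1-1/(N-k+1))}$;
- (c) $2\eta$-aligned, with $\max_ih_i^{-1}\le C\eta^{-2}\delta^{-(1-1/k)}$.

*Proof of Lemma 4*

**(a) Cholesky steps.** Write $\Sigma=AA^\top$ with $A$ lower triangular and $A_{ii}>0$, and set $h_i=\eta A_{ii}/\sqrt N$. The map $A^{-1}$ carries $\|\cdot\|$ to the Euclidean norm. The lattice $A^{-1}\Gamma_h$ has a triangular basis with all diagonal entries $\eta/\sqrt N$.

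Rounding one coordinate at a time shows that its covering radius is at most $\eta/2$. So $h$ is $\eta$-fine by (F1). The bound follows from $\det A\ge\eta^k\delta^{N-k}$.

**(b) Random steps.** Put $r=N-k$ and $h_i^{-1}=Mt_i$, with $t_i$ independent and uniform on $[1,2]$. The dual lattice is isometric to $\prod_ih_i^{-1}\mathbb Z$ with squared norm $\xi^\top\Sigma\xi$. For measurable $\varphi\ge0$,
$$\mathbb E\sum_{m\ne0}\varphi(mMt_i)\le\frac2M\int_{\mathbb R}\varphi,$$
because $\sum_{x/2\le m\le x}1/m\le2$ for all $x>0$.

Group the nonzero dual vectors by their support $S$, and let $\Sigma_S$ be the corresponding principal submatrix. The expected number of such vectors with norm at most $N/\eta$ is at most
$$\sum_{S\ne\emptyset}\Big(\frac{4N}{\eta M}\Big)^{|S|}(\det\Sigma_S)^{-1/2}.$$
All eigenvalues of $\Sigma_S$ are at least $\delta^2$, and the largest is at least 1. By interlacing, at most $r$ of them are at most $\eta^2$. Hence
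$$(\det\Sigma_S)^{-1/2}\le\eta^{-|S|}\delta^{-\min(r,|S|-1)}\le\big(\eta^{-1}\delta^{-r/(r+1)}\big)^{|S|}.$$
For $M=2^{N+2}N\eta^{-2}\delta^{-r/(r+1)}$, the expectation is less than 1. Some $h$ therefore has no such dual vector, and it is $\eta$-fine by (F2).

**(c) Diophantine steps.** Let $V$ be the span of the top $k$ eigenvectors of $\Sigma$. Expanding $a_i=\Sigma e_i$ in eigenvectors gives $\operatorname{dist}(a_i,V)\le\eta$.

Choose a uniformly random basis $u_1,\dots,u_k$ of $V$ that is orthonormal for $\langle\cdot,\cdot\rangle$. The matrix with these columns has $i$-th row $y_i=(\langle a_i,u_j\rangle)_j$. This row has uniformly random direction, and $1/2\le|y_i|\le1$.

Put $\tau=\eta\delta/N$. We claim that, with positive probability, there are numbers $s_i$ such that
$$s_i\ge c\tau^{1-1/k},\qquad \operatorname{dist}_\infty(y_i,s_i\mathbb Z^k)\le\tau\qquad(1\le i\le N). \tag{5}$$
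For $k=1$, take $s_i=|y_i|$.

For $k\ge2$, divide $y_i$ by its entry of largest absolute value. The other entries form a vector $\alpha\in[-1,1]^{k-1}$ with bounded density. Put $Q=(\theta\tau)^{-(1-1/k)}$, where $\theta=\theta(N)$ is small. Each fixed $q$ satisfies the inequality in (F5) with probability at most $C/Q$. So, outside an event of probability $C\theta\le1/(2N)$, the integer $q$ given by (F5) exceeds $\theta Q$.

In that case $s_i=|y_i|_\infty/q$ is at least $c/Q$, and the rounding error is at most $(\theta Q)^{-1}Q^{-1/(k-1)}=\tau$. A union bound proves (5).

Round each row as in (5). The new columns $u'_j$ lie in $\Gamma_s$, and (1) gives $\|u'_j-u_j\|\le\eta/\sqrt N$. Thus $\|u'_j\|\le2$ and
$$\Big\|a_i-\sum_jy_{ij}u'_j\Big\|\le2\eta .$$
The vectors $\eta u_j'$ show that $h=\eta s$ is $2\eta$-aligned. □

## 5 Optimality

We use two families of posteriors. The first is Gaussian, so it can be written as a chain of `Normal` statements. The second can be written with uniform priors and linear inequality factors.

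**Lemma 5 (Clustered Gaussians)** There are $\varepsilon_0,\delta_0>0$, depending only on $N$, with the following property. Partition the variables into nonempty clusters $J_1,\dots,J_k$, and let $\delta\le\delta_0$. For some Gaussian of width at least $\delta$, every cube with marginal error at most $\varepsilon_0$ satisfies
$$\prod_{i\in J}M_i\ge c\,\delta^{-(|J|-\max(1,|J|/k))}\qquad\text{for each cluster }J .$$

*Proof of Lemma 5* Define an $N\times k$ matrix $B$ as follows. If $i$ is the $t$-th member of $J_j$, its row $b_i$ has 1 in position $j$ and $\gamma t,\gamma t^2,\dots,\gamma t^{k-1}$ in the other positions.

Let $S$ be a set of at most $k$ rows from one cluster. Up to permuting and scaling columns, the submatrix $B_S$ is Vandermonde. So there is $c_0=c_0(N)>0$ with
$$|\xi^\top B_S|\ge c_0\gamma|\xi|\qquad(0<\gamma\le1).$$
Set $\gamma=8\sqrt N\delta/c_0$ and $\Sigma=BB^\top+4\delta^2I$. For small $\delta$ we have $1\le\Sigma_{ii}\le2$, so the width is at least $\delta$.

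Consider the linear map $x\mapsto(u,g)=(B^\top\Sigma^{-1}x,\ 2\delta\Sigma^{-1}x)$. It satisfies
$$x=Bu+2\delta g,\qquad\|x\|^2=|u|^2+|g|^2 .$$
For $i\in J_j$, it sends $a_i$ to $(e_j,0)+O(\delta)$.

Apply Lemma 3 with $\eta=1/(16N^2)$, and pick one index $i$ in each cluster. By (2), each chosen $a_i$ is within $1/(8N)$ of a point of $\Gamma_h$. For small $\delta$, these $k$ points are the columns of a matrix
$$X=BP+2\delta G,\qquad\|P-I\|_{\rm op}\le1/2,\quad\|G\|_{\rm op}\le\sqrt N .$$

Let $S\subseteq J$ have size $m=\min(|J|,k)$. The rows of $X_S$ are independent, since
$$|\xi^\top X_S|\ge(c_0\gamma/2-2\delta\sqrt N)|\xi|=2\delta\sqrt N|\xi| .$$
So $X_S$ has a nonzero $m\times m$ minor. Row $i$ lies in $h_i\mathbb Z^k$, so this minor is an integer multiple of $\prod_{i\in S}h_i$.

On the other hand, the rows of $X_S$ are bounded and differ from one another by $O(\delta)$. Subtracting one row from the others bounds the minor by $C\delta^{m-1}$. Since $M_ih_i\ge1$, we obtain $\prod_{i\in S}M_i\ge c\delta^{-(m-1)}$. Multiplying over all such $S$ gives $\prod_{i\in J}M_i\ge c\delta^{-|J|(m-1)/m}$, which is the claim. □

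**Lemma 6 (Thin Cones)** There are $\varepsilon_0,\delta_0>0$, depending only on $N$, with the following property. For $\delta\le\delta_0$, some log-concave posterior of width at least $\delta$ needs $c\delta^{-(N-1)}$ cells to reach marginal error $\varepsilon_0$.

*Proof of Lemma 6* For $\gamma\le1/2$, take the uniform density on
$$K=\{x:\ 0\le x_1\le1,\ |x_i-x_1|\le\gamma x_1\text{ for }i\ge2\}.$$
The variables $x_1$ and $(x_i-x_1)/\gamma$ are uncorrelated, and their variances do not depend on $\gamma$. So the width is at least $c\gamma$, and we take $\gamma=C\delta$. The CDF of $x_1$ is $t^N$ on $[0,1]$. Every marginal density is at most $2N$, so small error forces $M_ih_i\ge c$.

We claim that sufficiently small error, uniformly in $\gamma$, forces the nodes in $K$ to affinely span $\mathbb R^N$. Otherwise, take a sequence of counterexamples with errors tending to 0. Here $Y$ is uniform on the nodes in $K$, and (O) gives $F(t):=\Pr(Y_1\le t)\to t^N$.

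The index vectors of these nodes satisfy an affine equation whose linear coefficients are coprime integers. They therefore occupy at most $2^{N-1}$ classes modulo 2.

Fix $\theta\in(0,1)$ with $(1+\theta)^N<2$. For some $s\in\{\theta^j:0\le j\le2^{N-1}\}$, no class has its least first coordinate in $(\theta s,s]$. Pass to a subsequence on which $s$ is constant.

Every class that meets $\{x_1\le s\}$ then contains a node $y\in K$ with $y_1\le\theta s$. The map $x\mapsto(x+y)/2$ injects the part of that class with $x_1\le s$ into the nodes of $K$ with $x_1\le(1+\theta)s/2$. Hence
$$F(s)\le2^{N-1}F\big((1+\theta)s/2\big).$$
In the limit, $2\le(1+\theta)^N$. This contradiction proves the claim.

So $K$ contains a nondegenerate simplex of nodes. This gives $\prod_ih_i\le N!\operatorname{vol}K\le C\delta^{N-1}$, and the lemma follows from $M_ih_i\ge c$. □

We can now state the main result.

**Theorem 7 (Optimal Cube Size)** *For every $N\ge2$ there is $\varepsilon_0>0$ such that the following holds for each row of Table 1, with its exponent $e$, and for all $0<\delta\le1$ and $0<\varepsilon\le\varepsilon_0$.*

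1. *Every posterior in the class with width at least $\delta$ has a cube of the stated kind with joint error at most $\varepsilon$ and at most $C\varepsilon^{-C}\delta^{-e}$ cells.*
2. *For some posterior in the class with width at least $\delta$, every cube of the stated kind with marginal error at most $\varepsilon_0$ has at least $c\delta^{-e}$ cells.*

*Proof of Theorem 7* For the upper bounds, we combine Lemmas 2 and 4 with $\eta=c\varepsilon^2$. For the lower bounds we may assume $\delta\le\delta_0$, since every cube has at least one cell.

*Gaussians with free splits.* Rules (a) and (c) give the exponents $N-k$ and $N-N/k$. The smaller one is $N-\max(k,N/k)\le e$.

Conversely, take $k$ minimizing $\max(k,N/k)$, and use $k$ clusters whose sizes differ by at most 1. All sizes are at least $k$ if $N\ge k^2$, and all are at most $k$ otherwise. In both cases $\sum_J\max(1,|J|/k)=\max(k,N/k)$. Multiplying the bounds of Lemma 5 gives the exponent $e$.

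*Gaussians with equal splits.* Put $m=\lceil N/2\rceil$. Since $\min(k,N-k+1)\le m$, rule (b) or (c) allows a common split count $M\le C\varepsilon^{-C}\delta^{-(1-1/m)}$.

Conversely, use $m-1$ singleton clusters and one cluster of size $N-m+1\ge m$. Lemma 5 for the large cluster gives $M\ge c\delta^{-(1-1/m)}$.

*Log-concave posteriors.* Since $k\ge1$, rule (b) allows a common split count $M\le C\varepsilon^{-C}\delta^{-(1-1/N)}$. Lemma 6 gives the matching bound even for free splits. □

## 6 Large Data Sets

The hard Gaussians of Section 5 have ridges that move with $\delta$. We now fix the model and let the data grow.

Let $N=k+r$ with $k,r\ge1$. Let $H$ be an $r\times N$ matrix in *general position*, meaning that all its $r\times r$ minors are nonzero. Give $x$ a standard normal prior, and observe $n$ independent samples from $\mathcal N(Hx,I)$. The posterior is Gaussian, with
$$\|x\|^2=|x|^2+n|Hx|^2. \tag{6}$$
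Let $T_n$ be the least number of cells that gives marginal error at most $\varepsilon$. The observed values only translate the posterior, so they do not affect $T_n$.

**Definition 3 (Cross-Ratios)** Let $X$ be an $N\times k$ matrix whose $k\times k$ minors are nonzero. Write its column space as $\{(u,Bu):u\in\mathbb R^k\}$, and define
$$\beta(X)=\Big(\frac{B_{ij}B_{11}}{B_{i1}B_{1j}}\Big)_{2\le i\le r,\ 2\le j\le k}\in\mathbb R^D,\qquad D=(k-1)(r-1).$$
This vector does not change when the rows of $X$ are rescaled. By general position, every basis matrix $X$ of $L=\ker H$ has nonzero $k\times k$ minors. We write $\beta_H=\beta(X)$.

**Theorem 8 (Growth with the Data)** *There is $\varepsilon_0(N)>0$ such that the following holds for each fixed $0<\varepsilon\le\varepsilon_0$.*

1. *For $H$ in general position, $T_n$ is bounded if and only if all entries of $\beta_H$ are rational. In particular, it is bounded if $k=1$ or $r=1$.*
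2. *For Lebesgue-almost every $H$, we have $T_n=n^{(k-1)(r-1)/(2k)+o(1)}$.*

*Proof of Theorem 8* Here constants may also depend on $H$, $\varepsilon$ and the auxiliary exponent $\zeta>0$. By (6), $\Sigma$ is the identity on $L$ and is $O(1/n)$ on its Euclidean complement. Hence $c\le\Sigma_{ii}\le1$ and $\operatorname{dist}(a_i,L)\to0$.

*Upper bounds.* Take the basis matrix $X$ of $L$ whose top block is $\operatorname{diag}(1/B_{1j})$. Its row $k+1$ consists of ones. For $2\le i\le r$, row $k+i$ equals $(B_{i1}/B_{11})(1,\beta_i)$, where $\beta_i\in\mathbb R^{k-1}$ is the corresponding row of $\beta_H$.

Suppose that each $\beta_i$ is within $\kappa n^{-1/2}$ of a rational vector with denominator $q_i$. Substitute these vectors into $X$. By (6), each column moves by at most $C\kappa$ in $\|\cdot\|$. The new columns lie in $\Gamma_s$, where $s_{k+i}=|B_{i1}/B_{11}|/q_i$ for $i\ge2$ and the other $s_j$ are constants.

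Given $\eta$, choose small constants $\kappa$ and $t$. Then $h=ts$ is $\eta$-aligned for large $n$, and Lemma 2 gives
$$T_n\le C\prod_{i=2}^rq_i. \tag{7}$$
If $\beta_H$ is rational, the $q_i$ can be held fixed, so $T_n$ is bounded. This includes the case $D=0$, so assume $D\ge1$ from now on.

By the Borel–Cantelli lemma, almost every $\beta_i$ satisfies $\operatorname{dist}_\infty(q\beta_i,\mathbb Z^{k-1})\ge cq^{-1/(k-1)-\zeta}$ for every $\zeta>0$ and all $q\ge1$. The integer given by (F5) is then $Q^{1-o(1)}$, and it approximates $\beta_i$ with error at most $Q^{-k/(k-1)+o(1)}$. Taking $Q=n^{(k-1)/(2k)+\zeta}$ in (7), with $\zeta$ arbitrarily small, gives $T_n\le n^{D/(2k)+o(1)}$.

*Lower bounds.* Apply Lemma 3 to an optimal cube, with $\eta=1/(16N^2)$. A unit vector $x\in L$ satisfies
$$x=\Sigma x=\sum_ix_i\sqrt{\Sigma_{ii}}\,a_i .$$
Thus $\operatorname{dist}(x,U)\le\sqrt N\eta$, and (2) gives $\operatorname{dist}(x,\Gamma_h)\le1/(8N)$.

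Apply this to the columns of an orthonormal basis matrix $E$ of $L$. By (6), we obtain a matrix with columns in $\Gamma_h$ of the form
$$X=EP+O(n^{-1/2}),\qquad\|P-I\|_{\rm op}\le1/2 .$$
The map $\beta$ equals $\beta_H$ on the compact set of such matrices $EP$, and is smooth near it. For large $n$, the integer matrix $W=\operatorname{diag}(h)^{-1}X$ therefore has nonzero $k\times k$ minors. Writing $w_i$ for its rows, we have
$$|\beta(W)-\beta_H|\le Cn^{-1/2},\qquad \operatorname{ht}(W):=\prod_i|w_i|_\infty\le C\prod_ih_i^{-1}\le CT_n. \tag{8}$$
If $T_n$ is bounded, only finitely many $W$ occur. One of them has $\beta(W)=\beta_H$, so $\beta_H$ is rational.

Finally, summing over integer matrices with nonzero rows gives
$$\sum_W\operatorname{ht}(W)^{-k-\zeta}=\Big(\sum_{w\in\mathbb Z^k\setminus\{0\}}|w|_\infty^{-k-\zeta}\Big)^N<\infty .$$
By the Borel–Cantelli lemma, almost every $\beta\in\mathbb R^D$ satisfies $|\beta-\beta(W)|\ge c\operatorname{ht}(W)^{-(k+\zeta)/D}$ whenever $\beta(W)$ is defined. With (8), this gives $T_n\ge cn^{D/(2(k+\zeta))}$ for every $\zeta>0$.

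Writing $H=(H_1\ H_2)$, we have $B=-H_2^{-1}H_1$. By Fubini's theorem, null sets of $\beta_H$ correspond to null sets of $H$. □

**Example 2** The program in Section 1 has $k=r=2$ and $\beta_H=t$. For $t=2$, Theorem 8 shows that $T_n$ is bounded.

For $t=\sqrt2$, the continued fraction convergents and (7) give $T_n\le Cn^{1/4}$. Conversely, $\beta(W)=[14][32]/([42][13])$, where $[ij]$ is the determinant of rows $i$ and $j$. Its denominator is at most $4\operatorname{ht}(W)$. Since $|\sqrt2-m/q|\ge c/q^2$, inequality (8) gives $T_n\ge cn^{1/4}$.

## 7 Related Work

**Discretized Inference.** The closest work is AQUA [1], which proves convergence for a fixed Lipschitz density. Bit blasting [4] represents fine grids succinctly, and interval traces [5] give guaranteed posterior bounds. Joshi, Brown and Joe [6] and Xiong [7] analyze posterior approximations on deterministic point sets, using discrepancy bounds whose constants depend on the density. These works do not identify the smallest accurate grid as the posterior degenerates. To our knowledge, Lemma 3 and Theorems 7 and 8 are new.

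**Concentrated Posteriors.** Naylor and Smith [8] transform variables to remove correlation before quadrature. Schillings, Sprungk and Wacker [9] show that Laplace-based preconditioning makes integration robust to concentration. A general linear change of variables removes the dependence on $\delta$, but the tensor axes then cease to be program variables. Our bounds give the cost of keeping those axes.

**Lattice Methods.** Fine lattices correspond to the smoothing regime of Micciancio and Regev [10]. On a standardized posterior, a fine lattice has $\prod_ih_i^{-1}\ge(\det\Sigma)^{-1/2}$, which can be of order $\delta^{-(N-1)}$. Our Gaussian bounds go below this barrier by using lattices that are only aligned.

Several ingredients come from this literature. Rule (a) combines Babai's rounding [11] with Cholesky-based spacings, as does the WaterSIC quantizer analyzed by Ordentlich and Polyanskiy [12]. Rule (b) is an averaging argument of Minkowski–Hlawka type. The clustering of near-minimal vectors modulo $2\Gamma_h$, used in Lemma 3, appears in work of Aggarwal, Dadush and Stephens-Davidowitz [13]. Fehrenbach and Mirebeau [14] use lattice reduction for a related anisotropy problem on Cartesian grids.

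**Diophantine Approximation.** Schmidt [15] initiated the approximation of real subspaces by rational ones. Section 6 applies the classical Dirichlet and Borel–Cantelli arguments to a variant in which coordinates may be rescaled and the cost is a product of row heights. A different rationality dichotomy, also invariant under diagonal scaling, occurs for interference channels [16].

## 8 Conclusion

In fixed dimension and at a fixed small error, optimal Interval Cubes have worst-case exponent $N-1$ on log-concave posteriors and $N-\sqrt N+O(1)$ on Gaussians. Requiring equal splits raises the Gaussian exponent to at least $N-2$. For the linear Gaussian models of Section 6, the cost depends on the arithmetic of the coefficients.

These results have three limitations. The threshold $\varepsilon_0(N)$ comes from compactness and is not explicit. The constructions use the posterior mean and covariance, and we do not claim that AQUA's adaptive algorithm finds them. Finally, a cube that is aligned but not fine has an accurate CDF, but it need not estimate the normalizing constant or resolve the posterior across the ridge.

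## References

[1] Huang, Z., Dutta, S., Misailovic, S.: Automated quantized inference for probabilistic programs with AQUA. Extended version of a paper in ATVA (2021)

[2] Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Math. Ann. **296** (1993)

[3] Kim, A.K.H., Samworth, R.J.: Global rates of convergence in log-concave density estimation. Ann. Statist. **44** (2016)

[4] Garg, P., Holtzen, S., Van den Broeck, G., Millstein, T.: Bit blasting probabilistic programs. PLDI (2024)

[5] Beutner, R., Ong, L., Zaiser, F.: Guaranteed bounds for posterior inference in universal probabilistic programming. PLDI (2022)

[6] Joshi, C., Brown, P.T., Joe, S.: Improving grid based Bayesian methods. arXiv:1609.09174 (2016)

[7] Xiong, S.: Discretization approximation: An alternative to Monte Carlo in Bayesian computation. arXiv:2512.11475 (2025)

[8] Naylor, J.C., Smith, A.F.M.: Applications of a method for the efficient computation of posterior distributions. Applied Statistics **31** (1982)

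[9] Schillings, C., Sprungk, B., Wacker, P.: On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. Numer. Math. **145** (2020)

[10] Micciancio, D., Regev, O.: Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput. **37** (2007)

[11] Babai, L.: On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica **6** (1986)

[12] Ordentlich, O., Polyanskiy, Y.: High-rate quantized matrix multiplication II. arXiv:2605.13768 (2026)

[13] Aggarwal, D., Dadush, D., Stephens-Davidowitz, N.: Solving the closest vector problem in $2^n$ time: The discrete Gaussian strikes again! FOCS (2015)

[14] Fehrenbach, J., Mirebeau, J.-M.: Sparse non-negative stencils for anisotropic diffusion. arXiv:1301.3925 (2013)

[15] Schmidt, W.M.: On heights of algebraic subspaces and Diophantine approximations. Ann. of Math. **85** (1967)

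[16] Etkin, R.H., Ordentlich, E.: The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients. IEEE Trans. Inf. Theory **55** (2009)
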